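# The Spectral Threshold of Kernelized Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for graph matching read a correspondence from the leading eigenvector of an affinity matrix indexed by pairs of nodes. We determine when an eigenvalue of such a matrix can detach from the bulk of the spectrum. We consider two complete graphs, each with independent edge attributes, in which a fixed fraction $\theta$ of the nodes correspond. Corresponding attributes have a fixed joint law, whose chi-square divergence from independence is $\chi^2$. Our operators are the fixed polynomials in matrices of bounded, centered edge features, and their norm limits. They include Lawler's affinity matrix for every bounded, centered kernel with a separable feature space.

If $\theta^2\chi^2\le1$, none of these operators has a detached eigenvalue. If $\theta^2\chi^2>1$, an explicit one does, and two rounding steps turn its leading eigenvector into the exact matching. For standard Gaussian weights with additive noise $\sigma$, the threshold is $\sigma=\theta$, while earlier spectral guarantees require $\sigma=O(1/\log n)$. For Lawler's matrix itself, we obtain the Baik–Ben Arous–Péché formulas up to an explicit error that vanishes as the effective rank of the kernel grows.

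## 1 Introduction

Graph matching asks for the correspondence between the nodes of two graphs that best preserves their edges. For attributed graphs it is usually posed as Lawler's quadratic assignment problem (QAP), whose input is an $n^2\times n^2$ affinity matrix. Rounding a leading eigenvector of this matrix is a standard heuristic [2, 3]. On random graphs, however, the known guarantees for spectral matching require noise that vanishes as $n$ grows.

Zhang, Xiang, Wu, Xue and Nehorai [1] observed that a kernel affinity matrix acts as $X\mapsto\sum_rA_rXB_r$, where $A_r$ and $B_r$ hold the $r$th feature of the edges of the two graphs. They used this to save time and memory. We show that it also has a statistical consequence. With one feature, the eigenvalues are products of eigenvalues of two Wigner matrices, and none stands out. With several features, the matrices $A_r$ do not commute, and the hidden matching can create an isolated eigenvalue at constant noise.

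We locate this transition for dense graphs with independent edges, any fixed attribute law, and a constant fraction of outlier nodes. Theorem 1 describes the detached eigenvalues of every fixed polynomial in the feature matrices, and of norm limits of such polynomials. Theorem 2 shows that the threshold for this class is $\theta^2\chi^2=1$, with exact recovery above it. Theorem 3 treats the centered Lawler matrix of a given kernel.

**Related Work:** For Gaussian weights without outliers, aligning the leading eigenvectors of the two graphs works up to $\sigma\approx n^{-7/6}$ [4], and GRAMPA works for $\sigma=O(1/\log n)$ [5]. The solution of the Birkhoff relaxation stays close to the truth up to $\sigma\approx n^{-1/2}$ [6]. Constant noise has been reached by subgraph counting [7] and by an iteration that enumerates seeds [8]. The latter handles every constant correlation, so our threshold concerns spectra and is not a computational lower bound.

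Norms of polynomials in independent Gaussian matrices were determined in [9]. The tensor version, with independent families in the two factors, was proved in [10–12]. Sums such as $\sum_rU_r\otimes\bar U_r$, with identical factors, are studied as quantum expanders [13–15]. To our knowledge, it was not known how much correlation between the two factors the tensor theorem tolerates. For identical graphs, our limit of the Lawler matrix is a weighted form of the semi-meander operator of Nica and Zhong [16]; see also [17].

We borrow several ideas. The rapid decay inequality, its use with high powers, and the square-summability criterion come from Haagerup's work on free groups [18], with a Fock space version in [19]. Proposition 2 is a random matrix analogue of the Akemann–Ostrand property [20]. Bounding each Wick pairing by Cauchy–Schwarz follows [21, 14, 11]. Amplifying a signal with path sums follows [22]. We remove Gaussianity using [23].

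**Organization:** Section 2 defines the model and the operators. Section 3 introduces the space in which the limits live. Sections 4 and 5 contain the main theorems, and Section 6 gives examples. All proofs are in the supplementary material.

## 2 Background

### 2.1 Correlated attributed graphs

Fix $\theta\in(0,1]$ and a law $P$ of a pair of attributes $(q,q')$. Let $P_0$ be the product of its marginals, and put
$$\chi^2=\int\Big(\frac{dP}{dP_0}-1\Big)^2dP_0,$$
with $\chi^2=\infty$ if $P\not\ll P_0$. A missing edge can be encoded as a special attribute value.

Both graphs have $n$ nodes, of which $N=\lceil\theta n\rceil$ are inliers. For the analysis, we relabel the nodes so that inlier $i\le N$ corresponds to $i$. The attribute pairs $(q_{ij},q'_{ij})$, $i<j$, are independent. They have law $P$ if $i,j\le N$, and law $P_0$ otherwise. The true matching is $\Pi=\operatorname{diag}(I_N,0)$, and we write $u=\Pi/\sqrt N$.

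We identify $\mathbb R^{n\times n}$ with $\mathbb R^n\otimes\mathbb R^n$, so that $(U\otimes V)X=UXV^T$. Thus $u$ is a unit vector, and $uu^T$ denotes the projection onto it. Almost sure statements hold under any coupling of the different sizes $n$.

### 2.2 Kernels and admissible operators

A *feature* is a bounded measurable function of one attribute with mean zero. Features $f(q)$ and $g(q')$ give symmetric matrices with zero diagonal,
$$(A_f)_{ij}=f(q_{ij})/\sqrt n,\qquad (B_g)_{ab}=g(q'_{ab})/\sqrt n.$$

Fix linear spaces $\mathcal F_1,\mathcal F_2$ of features for the two graphs. A *polynomial* $Q$ is a real polynomial in finitely many noncommuting variables $x_f$, $f\in\mathcal F_1$, and $y_g$, $g\in\mathcal F_2$, where each $x_f$ commutes with each $y_g$. Its adjoint $Q^*$ reverses products. Substituting $x_f=A_f\otimes I$ and $y_g=I\otimes B_g$ gives an $n^2\times n^2$ matrix $Q_n$.

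A sequence of symmetric matrices $M_n$ is **admissible** if there are self-adjoint polynomials $Q^{(j)}$, not depending on $n$, with
$$\lim_{j\to\infty}\limsup_{n\to\infty}\|M_n-Q^{(j)}_n\|=0\quad\text{almost surely.}$$
Continuous functions of admissible operators are admissible.

For finite orthonormal systems $(f_r)\subset\mathcal F_1$ and $(g_{r'})\subset\mathcal F_2$, let $\Gamma_{rr'}=\mathbb E_P[f_rg_{r'}]$. By Cauchy–Schwarz, $\|\Gamma\|\le1$. The *signal strength* is
$$\Lambda=\theta^2\sup\|\Gamma\|_F^2,$$
where the supremum is over all such systems.

**Assumption 1.** The edge affinity is $k(q,q')=\langle\psi_1(q),\psi_2(q')\rangle$, where $\psi_1,\psi_2$ are bounded measurable maps into a separable Hilbert space.

The Gaussian and Laplace kernels used in [1] satisfy this assumption. Put $\bar k=\langle\psi_1-\mathbb E\psi_1,\psi_2-\mathbb E\psi_2\rangle$. The **centered Lawler matrix** is
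$$(K_n)_{ia,jb}=\tfrac1n\,\bar k(q_{ij},q'_{ab})\,\mathbf 1\{i\ne j,\ a\ne b\}.$$
We use three parameters of the kernel:
$$\mu=\theta\,\mathbb E_P\bar k,\qquad s^2=\mathbb E_{P_0}\bar k^2,\qquad \kappa=\|\bar k\|_{\rm op}.$$
Here $\kappa$ is the norm of the integral operator of $\bar k$ between the $L^2$ spaces of the marginals. The ratio $s^2/\kappa^2$ is the effective rank.

**Proposition 1.** *If $\mathcal F_1,\mathcal F_2$ contain all features, then $\Lambda=\theta^2\chi^2$, and $K_n$ is admissible under Assumption 1.*

## 3 Left and right operations in Fock space

Let $P_\theta=\theta P+(1-\theta)P_0$, and consider the real Fock space
$$\mathbb R\Omega\oplus\bigoplus_{m\ge1}L^2(P_\theta)^{\otimes m},$$
where the unit vector $\Omega$ is the empty tensor. We use the following operations.

1. $L_f\xi=f\otimes\xi$ and $R_g\xi=\xi\otimes g$.
2. $L_f^*$ removes the first factor of a tensor and multiplies by its inner product with $f$. Likewise, $R_g^*$ removes the last factor. Both annihilate $\Omega$.
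3. $x_f=L_f+L_f^*$ and $y_g=R_g+R_g^*$.

Since $[L_f^*,R_g]=\langle f,g\rangle\Omega\Omega^*=-[L_f,R_g^*]$, the operators $x_f$ and $y_g$ commute. Hence polynomials act on this space.

An admissible operator involves countably many features. We orthonormalize them to $(f_r)$ and $(g_r)$, and let $\mathcal C$ be the algebra of polynomials in $x_r=x_{f_r}$ and $y_r=y_{g_r}$. Let $\mathcal H_\theta$ be the closure of $\mathcal C\Omega$, let $\pi_\theta(Q)$ be the action of $Q$ on it, and put $\varphi_\theta(Q)=\langle\Omega,\pi_\theta(Q)\Omega\rangle$. Taking $\theta=0$ gives $\pi_0$ and $\varphi_0$, which depend only on the marginals of $P$.

For a word $w=w_1\cdots w_m$, the Wick polynomials are defined by $W_\emptyset=1$, $W_r=x_r$, and
$$W_{rw}=x_rW_w-\mathbf 1\{r=w_1\}W_{w_2\cdots w_m}.$$
Writing $L_r=L_{f_r}$, induction gives
$$W_w(x)=\sum_{i=0}^mL_{w_1}\cdots L_{w_i}L^*_{w_{i+1}}\cdots L^*_{w_m},\tag{1}$$
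and similarly for $W_w(y)$ with $R$ in place of $L$. The products $W_{w,w'}=W_w(x)W_{w'}(y)$ form a basis of $\mathcal C$. By (1),
$$\varphi_\theta(W_{w,w'})=\mathbf 1\{|w|=|w'|\}\prod_{t=1}^{|w|}\theta\,\Gamma_{w_tw'_t}.\tag{2}$$
For $Q=\sum c_{ww'}W_{w,w'}$, put $\|Q\|_2=(\sum c_{ww'}^2)^{1/2}=\|\pi_0(Q)\Omega\|$.

The next proposition is our main estimate. Part (ii) bounds an operator norm by a coefficient norm, after removing finitely many directions generated by the matching.

**Proposition 2.** *Almost surely, the following hold for every $Q\in\mathcal C$.*

*(i) The norms $\|Q_n\|$ are bounded, $n^{-2}\operatorname{tr}Q_n\to\varphi_0(Q)$, and the entries of $Q_n\Pi-\varphi_\theta(Q)\Pi$ tend to zero uniformly.*

*(ii) If $Q$ is a combination of $W_{w,w'}$ with $|w|=m$ and $|w'|=m'$, there are finitely many $S^j,\tilde S^j\in\mathcal C$ such that*
$$\limsup_n\Big\|Q_n-\sum_j(S_n^ju)(\tilde S_n^ju)^T\Big\|\le(m+1)(m'+1)\|Q\|_2.$$

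## 4 The limiting spectrum

For an admissible $M_n$, define the norm limits
$$T=\lim_j\pi_\theta(Q^{(j)}),\qquad T_0=\lim_j\pi_0(Q^{(j)}).$$
Let $\nu$ and $\nu_0$ be their spectral measures at $\Omega$. The *bulk* is $\Sigma=\operatorname{supp}\nu_0$. An eigenvalue is *detached* if it stays a positive distance from $\Sigma$. We write $\lambda_j$ for the $j$th largest eigenvalue, defined for operators by the max–min formula.

We say that matrices $X_n$ *converge strongly* to $\xi\in\mathcal H_\theta$ if
$$\|X_n-S_nu\|_F\to\|\xi-\pi_\theta(S)\Omega\|\quad\text{for every }S\in\mathcal C.$$
In that case $\langle X_n,u\rangle\to\langle\xi,\Omega\rangle$.

**Theorem 1.** *Let $M_n$ be admissible. The limits $T,T_0$ exist, and almost surely the following hold for every real $t$.*

*(a) The empirical eigenvalue distribution of $M_n$ tends to $\nu_0$. Its spectral measure at $u$ tends to $\nu$.*

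*(b) Suppose that, along a subsequence, unit eigenvectors of $M_n+tuu^T$ have eigenvalues tending to $\lambda\notin\Sigma$. Then a further subsequence converges strongly to a unit eigenvector of $T+t\Omega\Omega^*$ with eigenvalue $\lambda$.*

*(c) For every fixed $j$,*
$$\lambda_j(M_n+tuu^T)\to\max\{\max\Sigma,\ \lambda_j(T+t\Omega\Omega^*)\}.$$

The main case is $t=0$. Other values of $t$ will be used to compute overlaps.

## 5 The spectral matching algorithm

Let $\bar k=\sum_{r=1}^D\kappa_rf_r(q)g_r(q')$ be the singular value decomposition of a centered kernel of finite rank. Its **path affinity** of length $m$ is the self-adjoint polynomial
$$K^{(m)}=\sum_{w\in[D]^m}\kappa_{w_1}\cdots\kappa_{w_m}W_{w,w}.$$
For $m=1$ it gives the centered Lawler matrix.

**Algorithm 1.** The inputs are $M_n$, $K_n$ and $N$. Ties are broken arbitrarily.

1. Compute a leading unit eigenvector $X_n$ of $M_n$.
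2. Let $Z$ be the indicator of the $N$ entries of $X_n$ that are largest in absolute value.
3. Output the indicator of the $N$ largest entries of $K_nZ$.

### 5.1 Threshold analysis

**Theorem 2.** *The following hold almost surely.*

*(a) If $\Lambda\le1$ and $M_n$ is admissible, then $\max_j\operatorname{dist}(\lambda_j(M_n),\Sigma)\to0$. If moreover $\Lambda<1$, then unit eigenvectors $X_n$ whose eigenvalues tend to $\lambda$ satisfy*
$$\limsup_n\langle X_n,u\rangle^4\le\frac{\nu_0(\{\lambda\})}{1-\Lambda}.$$

*(b) If $\Lambda>1$, some finite-rank kernel built from $\mathcal F_1,\mathcal F_2$ has $\mu>s>0$. For any such kernel and any sufficiently large fixed $m$, the leading eigenvalue of $K_n^{(m)}$ is simple and detached. The squared overlap of its eigenvector with $u$ has a limit $\alpha_m$, and $\alpha_m\to1-s^2/\mu^2$ as $m\to\infty$. Algorithm 1 with $M_n=K^{(m)}_n$ outputs $\Pi$ for all large $n$.*

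The bound in (a) is zero unless order $n^2$ eigenvalues are asymptotically tied at $\lambda$. Such an exception is necessary, as $M_n=0$ shows.

In (b), applying $K_n^{(m)}$ takes a constant number of $n\times n$ matrix products. The spectral gap is constant, and the proof needs the eigenvector only to accuracy $o(1)$. Shifted power iteration from a random start therefore takes $O(n^3\log n)$ arithmetic operations and $O(n^2)$ memory.

### 5.2 Lawler's matrix

Define $\beta(t)=2s$ for $t\le s$, and $\beta(t)=t+s^2/t$ for $t>s$. Then $\beta$ and $\beta'$ are the eigenvalue and squared overlap in the Baik–Ben Arous–Péché transition [24] for a spiked Wigner matrix.

**Theorem 3.** *Let $k$ satisfy Assumption 1 with $s>0$, and let $X_n$ be a leading unit eigenvector of $K_n$. Almost surely:*

*(a) $|\lim\lambda_1(K_n)-\beta(\mu)|\le2\kappa$, $\ |\lim\lambda_2(K_n)-2s|\le2\kappa$, and*
$$\limsup_n\big|\langle X_n,u\rangle^2-\beta'(\mu)\big|\le4\sqrt{\kappa/s}.$$

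*(b) If $\max\{\mu,\beta(\mu)-2\kappa\}>2s+2\kappa$, then Algorithm 1 with $M_n=K_n$ outputs $\Pi$ for all large $n$.*

*(c) If $\theta^2\chi^2<1$, then $\langle X_n,u\rangle\to0$.*

For a given kernel, Theorem 1 gives the exact criterion $\lambda_1(T)>\max\Sigma$ for a detached leading eigenvalue. We do not have a closed form for it. Even for equal singular values, $\max\Sigma$ is a growth constant of meander polynomials [17].

## 6 Examples

**Gaussian weights.** Let $q'=q+\sigma z$, where $q,z$ are independent standard Gaussians.

**Corollary 1.** *If $\sigma\ge\theta$, no admissible operator has a detached eigenvalue. If $\sigma<\theta$, a path affinity recovers $\Pi$ exactly. For $\theta=1$ and $\sigma\le0.09$, the centered Lawler matrix of $k=\exp(-50(q-q')^2)$ already suffices.*

**Uniform weights with outliers.** Now let $q$ be uniform on $[0,1]$ and $q'=q+\sigma z$. This is the attribute law of the synthetic experiments in [1].

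**Corollary 2.** *Fix $\varepsilon>0$, and then a sufficiently small $\sigma>0$. If $\theta^2\ge(1+\varepsilon)2\sqrt\pi\,\sigma$, the centered Lawler matrix of $k=\exp(-(q-q')^2/2\sigma^2)$ recovers $\Pi$ exactly. If $\theta^2\le(1-\varepsilon)2\sqrt\pi\,\sigma$, no admissible operator has a detached eigenvalue.*

**The number of features.** If $\mathcal F_1$ has dimension $D$ in $L^2$, then $\|\Gamma\|\le1$ gives $\Lambda\le D\theta^2$. Equality holds when $q'=q$ and $\mathcal F_2=\mathcal F_1$. Thus a detached eigenvalue requires more than $\theta^{-2}$ features, and this many suffice without noise. Unweighted graphs have $D=1$, so admissible operators never produce one.

## 7 Conclusion

For dense graphs with independent edge attributes, admissible operators have a sharp spectral threshold at $\theta^2\chi^2=1$. Above it, a path affinity gives exact recovery. The negative results concern eigenvalues and normalized overlaps. They do not rule out other ways of extracting information from eigenvectors. They also leave open operators whose degree grows with $n$, and entrywise nonlinearities applied after matrix products.

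# Supplementary material

## A Tools

**Lemma 1.** *Contract some disjoint pairs of indices of tensors $c_1,\dots,c_p$ through matrices of operator norm at most one. If each pair joins two different tensors, the result has Frobenius norm at most $\prod_i\|c_i\|_F$.*

*Proof.* Absorb each matrix into one of its two tensors, which does not increase that tensor's Frobenius norm. Then merge the tensors one at a time, contracting all indices shared with the next tensor at once. Each merge is a matrix product, and $\|UV\|_F\le\|U\|_F\|V\|_F$. ∎

We use two published results.

**Universality** [23, Theorem 2.6]. Let $Y=Y_0+\sum_eY_e$ be a Hermitian $d\times d$ matrix, with $Y_0$ deterministic and the $Y_e$ independent, centered and Hermitian. Suppose that
$$\|Y_e\|\le b,\qquad\Big\|\sum_e\mathbb EY_e^2\Big\|\le v^2,\qquad\sup_{\|z\|=\|z'\|=1}\sum_e\mathbb E|\langle z,Y_ez'\rangle|^2\le v_*^2.$$
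Let $G$ be Gaussian with the same mean and covariance as $Y$. With probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $Y$ and $G$ is at most
$$C(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt),$$
where $C$ is universal.

**Linearization** [9, Section 2]. Let $(z_i)$ and $(z_i')$ be finite self-adjoint tuples in unital $C^*$-algebras. Suppose that $c_0\otimes1+\sum c_i\otimes z_i$ and $c_0\otimes1+\sum c_i\otimes z_i'$ have equal spectra for all Hermitian matrices $c_i$ with entries in $\mathbb Q+i\mathbb Q$. Then every polynomial has the same norm at the two tuples.

## B Proof of Proposition 1

If $\chi^2<\infty$, then $\Gamma_{rr'}=\langle dP/dP_0-1,f_rg_{r'}\rangle_{L^2(P_0)}$. Bessel's inequality gives $\|\Gamma\|_F^2\le\chi^2$.

Conversely, suppose that $\|\Gamma\|_F\le c$ for all orthonormal systems. Let $h$ be a finite combination of indicators of rectangles. Centering $h$ in each variable does not change $\mathbb E_Ph-\mathbb E_{P_0}h$ and does not increase its $L^2(P_0)$ norm. Hence
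$$|\mathbb E_Ph-\mathbb E_{P_0}h|\le c\|h\|_{L^2(P_0)}.$$
By density in $L^2(P+P_0)$, this holds for all bounded measurable $h$. Thus $P\ll P_0$ and $\chi^2\le c^2$.

Now let $A_r,B_r$ be the feature matrices of the coordinates of $\psi_1-\mathbb E\psi_1$ and $\psi_2-\mathbb E\psi_2$. Then $K_n=\sum_rA_r\otimes B_r$, and
$$\Big\|\sum_{r>D}A_r\otimes B_r\Big\|\le\Big\|\sum_{r>D}A_r^2\Big\|^{1/2}\Big\|\sum_{r>D}B_r^2\Big\|^{1/2}.$$

Let $\phi$ be the part of $\psi_1-\mathbb E\psi_1$ beyond coordinate $D$, and put $\delta^2=\mathbb E\|\phi\|^2$. The first factor on the right is a norm of the array $(\phi(q_e))_e$. Symmetrize with independent signs $\epsilon_e$, expand the trace over closed walks, and bound each inner product by the product of the norms. This gives
$$\mathbb E\Big\|\sum_{r>D}A_r^2\Big\|^p\le4^p\,\mathbb E\operatorname{tr}H^{2p},\qquad H_{ij}=\epsilon_{ij}\|\phi(q_{ij})\|/\sqrt n.$$
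For $p=\lceil\log^2n\rceil$, the moment bound for Wigner matrices with bounded entries [27] gives $\mathbb E\operatorname{tr}H^{2p}\le n(2\delta+o(1))^{2p}$. By Markov's inequality and Borel–Cantelli, the first factor has limit superior at most $4\delta$. Dominated convergence gives $\delta\to0$ as $D\to\infty$. The second factor is treated in the same way. ∎

## C Proof of Proposition 2

It suffices to treat one polynomial at a time. The correction in (ii) will be linear in $Q$, so rational coefficients and continuity give the simultaneous statement.

**Step 1: A Gaussian model.** Let $A_r,B_{r'}$ be centered, jointly Gaussian symmetric matrices such that any two of them satisfy
$$\mathbb E\,G_{ij}G'_{kl}=\frac cn(E_{il}E_{jk}+E_{ik}E_{jl}).\tag{3}$$
Here $(c,E)=(\delta_{rr'},I)$ for two matrices of the same graph, and $(c,E)=(\Gamma_{rr'},\Pi)$ for $A_r,B_{r'}$. Off the diagonal, these are the covariances of the feature matrices. The diagonal parts tend to zero in norm almost surely.

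Each of the two families consists of independent GOE matrices. Their norms are bounded almost surely and in every $L^p$, and each family is asymptotically free semicircular [26]. Normalized traces of words in $A,B,\Pi$ converge to constants, almost surely and in every $L^p$. Indeed, their means converge by Wick's formula, and their variances are $O(n^{-2})$ by the Gaussian Poincaré inequality.

The Wick product ${:}z_1\cdots z_l{:}$ of centered Gaussians is a sum over partial pairings, with each pair replaced by minus its covariance. It is orthogonal to polynomials of lower degree. The expectation of a product of Wick products is the sum over complete pairings with no pair inside one factor [25, Chapter 3]. Write $A_w=A_{w_1}\cdots A_{w_m}$, and apply Wick ordering entrywise.

**Step 2: The effect of Wick ordering.** We claim that, almost surely in operator norm,
$${:}A_w{:}=W_w(A)+o(1),\tag{4}$$
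$${:}A_w\otimes B_{w'}{:}=W_w(A)\otimes W_{w'}(B)-\sum_j(S_n^ju)(\tilde S_n^ju)^T+o(1)\tag{5}$$
for finitely many fixed $S^j,\tilde S^j\in\mathcal C$.

Expand the left side of (5), choosing one of the two summands of (3) for each pair. A term with $h$ pairs is a constant times $n^{-h}$, times $\ell$ traces of words, times an operator of one of the forms
$$\text{(I)}\ X\mapsto UXV^T,\qquad\text{(II)}\ X\mapsto UX^TV^T,\qquad\text{(III)}\ X\mapsto U\langle V,X\rangle.$$
Here $U,V$ are words in $A,B,\Pi$. Define the *order* of the term to be $\ell-h$ in cases I and II, and $\ell-h+1$ in case III. Its norm is $O(n^{\text{order}})$.

We start at order zero and contract the pairs one at a time. There are three cases.

* **Both letters lie in the same word or trace.** By (3), $GYG'$ is replaced by $\frac cnE\operatorname{tr}(EY)$ or by $\frac cnEY^TE$. The first choice preserves the order, and the second lowers it.
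* **One letter lies in a trace and the other lies outside it.** That trace merges with another word or trace, and the order drops by two.
* **One letter lies in $U$ and the other in $V$.** The number of traces is unchanged, and the form changes to one of the other two forms. The order is preserved if the new form is III, and drops otherwise.

The order never increases, so only terms that preserve it at every step contribute in the limit.

The terms with no $A$–$B$ pair sum to exactly ${:}A_w{:}\otimes{:}B_{w'}{:}$. In any other term, contract the $A$–$A$ and $B$–$B$ pairs first. If the order stays zero, the first $A$–$B$ contraction must send the operator
$$X\mapsto U_1A_rU_2\,X\,(V_1B_{r'}V_2)^T$$
to
$$X\mapsto\frac{\Gamma_{rr'}}n\,U_1\Pi V_1^T\,\langle U_2^T\Pi V_2,X\rangle.$$
Both resulting words have the shape (word in $A$)$\,\Pi\,$(word in $B$), so they are of the form $S_n\Pi$. Every later contraction that preserves the order also preserves this shape. Replacing the normalized traces and $N/n$ by their limits gives the finite sum in (5).

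The first two cases also show that ${:}A_w{:}=p_w(A)+o(1)$, almost surely and in $L^2$. Here $p_w$ is a fixed polynomial, equal to $x_{w_1}\cdots x_{w_m}$ plus terms of lower degree. For $|v|<|w|$ we have $\mathbb E\operatorname{tr}(A_v^T\,{:}A_w{:})=0$. Hence $p_w(x)\Omega$ is orthogonal to every $W_v(x)\Omega$ with $|v|<|w|$, which forces $p_w=W_w$. This proves (4), and with its analogue for $B$ it proves (5).

**Step 3: The norm after Wick ordering.** Let $c$ be the coefficient tensor of $Q$ in (ii), and put
$$Y=\sum c_{ww'}\,{:}A_w\otimes B_{w'}{:}\,.$$
Expand $\mathbb E\operatorname{tr}(YY^T)^p$ over pairings and choices in (3). Each term is $n^{-p(m+m')}$ times two factors.

The first factor contracts $2p$ copies of $c$ through $I$ or $\Gamma$. Wick ordering excludes pairs within one copy. By Lemma 1, its absolute value is at most $\|Q\|_2^{2p}$.

The second factor counts assignments of node indices. It is nonnegative and can only increase when $\Pi$ is replaced by $I$.

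Let $G$ be a single GOE matrix, and put $Y_0={:}G^m{:}\otimes{:}G^{m'}{:}$. The expansion of $\mathbb E\operatorname{tr}(Y_0Y_0^T)^p$ contains all these enlarged counts, along with further nonnegative terms. Therefore
$$\mathbb E\|Y\|^{2p}\le n^2\,\|Q\|_2^{2p}\;\mathbb E\big[\|{:}G^m{:}\|^{2p}\,\|{:}G^{m'}{:}\|^{2p}\big].\tag{6}$$

By Step 2, ${:}G^m{:}$ is a fixed polynomial in $G$, its first $m$ normalized moments, and $1/n$. With the moments replaced by their limits and $1/n$ by zero, it becomes $W_{1\cdots1}(G)$. This is the Chebyshev polynomial with value $\sin((m+1)a)/\sin a$ at $2\cos a$, so it is bounded by $m+1$ on $[-2,2]$.

Fix $\varepsilon>0$. Outside an event of probability $e^{-c_\varepsilon n}$, we have $\|G\|\le2+\varepsilon$, and the first $m$ normalized moments are within $\varepsilon$ of their limits [26]. There $\|{:}G^m{:}\|\le m+1+O(\varepsilon)$. In all cases $\|{:}G^m{:}\|\le C_m(1+\|G\|)^m$.

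Take $p=\lceil\log^2n\rceil$. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-c_\varepsilon n/2}C^p=o(1)$ to the expectation in (6). Markov's inequality and Borel–Cantelli now give
$$\limsup_n\|Y\|\le(m+1)(m'+1)\|Q\|_2.$$
Together with (5), this proves (ii) in the Gaussian model.

**Step 4: The entries of $Q_n\Pi$.** In $\mathbb E\operatorname{tr}(\Pi\,{:}A_w{:}\,\Pi\,{:}B_{w'}{:}^T)$, only $A$–$B$ pairs occur. The only term of order $n$ is the noncrossing one, which pairs $w_t$ with $w'_t$ for all $t$. By (3), each of its pairs contributes $(N/n)\Gamma_{w_tw'_t}$. Thus (2) and (4) give $\langle u,Q_nu\rangle\to\varphi_\theta(Q)$.

Let $O,O',O''$ be independent Haar special orthogonal matrices of sizes $N,n-N,n-N$. The last two are absent if $\theta=1$. By (3), $H=Q_n\Pi$ has the same law as $(O\oplus O')H(O\oplus O'')^T$.

Given $H$, the $(i,a)$ entry of the rotated matrix has mean $N^{-1}\operatorname{tr}(\Pi H)\Pi_{ia}$ and is a $2\|H\|$-Lipschitz function of the rotations. Concentration on the special orthogonal groups [26, Section 4.4] and a union bound show that all entries are within $O(\|H\|\sqrt{\log n/n})$ of these means, with summable failure probability. Since $\|H\|$ is bounded, the entrywise claim in (i) follows.

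**Step 5: General attributes.** For $i,a\in[n]$, consider the tuple consisting of
$$A_r\otimes I,\quad B_r\otimes I,\quad I\otimes B_r,\quad uu^T,\quad\Pi\otimes I,\quad e_ie_i^T\otimes I,\quad e_ae_a^T\otimes I,$$
where $r$ ranges over a finite set. A fixed linear pencil in this tuple is a deterministic matrix plus independent centered summands, one for each edge.

The features are bounded, so $b=O(n^{-1/2})$ and $v=O(1)$ in the universality theorem. Also $v_*=O(n^{-1/2})$. To see this, split unit vectors $z,z'$ into blocks along the relevant tensor factor, and use $\sum_{j,l}|\langle z_j,z'_l\rangle|^2\le1$.

Apply universality with $t=\log^2n$, and take a union bound over $i,a$. Almost surely, for every rational pencil, the spectra in the actual and Gaussian models are at Hausdorff distance $o(1)$, uniformly in $i,a$.

For any sequence $(i_n,a_n)$, apply linearization in the $C^*$-algebra of bounded matrix sequences modulo sequences tending to zero. In that algebra, the norm is the limit superior of the norms, and the spectrum of a self-adjoint element is the set of limit points of the spectra. Hence $\limsup_n\max_{i,a}\|p\|$ is the same in both models for every polynomial $p$ in the tuple.

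Boundedness and (ii) are statements about such norms. So is the entrywise claim, because $Q_n\Pi$ is a sum of matrices $U(A)\Pi V(B)^T$ and $|H_{ia}|=\|e_ie_i^THe_ae_a^T\|$. All three therefore transfer.

Finally, regard either graph as matched to itself with $\theta=1$. The entrywise claim then gives the limits of $n^{-1}\operatorname{tr}W_w(A)$ and $n^{-1}\operatorname{tr}W_{w'}(B)$. Since traces of tensor products factor, $n^{-2}\operatorname{tr}Q_n\to\varphi_0(Q)$. ∎

## D Proof of Theorem 1

We work on the event of Proposition 2. Part (i) implies
$$\langle S_nu,\tilde S_nu\rangle\to\langle\pi_\theta(S)\Omega,\pi_\theta(\tilde S)\Omega\rangle.\tag{7}$$
Testing $Q_n$ on $S_nu$ gives $\|\pi_\theta(Q)\|\le\liminf\|Q_n\|$. The same argument with normalized traces applies to $\pi_0$. Thus $T$ and $T_0$ exist, and (a) follows from convergence of moments.

The functional $\varphi_0$ is a trace. So if $h$ is continuous and $h(T_0)\Omega=0$, then
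$$\|h(T_0)\pi_0(S)\Omega\|\le\|\pi_0(S)\|\,\|h(T_0)\Omega\|=0$$
for all $S$. It follows that $\operatorname{spec}T_0=\Sigma$.

Say that a bounded sequence $X_n$ *converges weakly* to $\xi$ if $\langle X_n,S_nu\rangle\to\langle\xi,\pi_\theta(S)\Omega\rangle$ for all $S$. The following facts follow from (7), the density of $\mathcal C\Omega$, and diagonal arguments.

* Every bounded sequence has a weakly convergent subsequence.
* Every $\xi\in\mathcal H_\theta$ is a strong limit.
* The inner product of a weakly and a strongly convergent sequence tends to the inner product of their limits.
* The operators $M_n+tuu^T$ preserve both kinds of convergence, and act on limits as $T+t\Omega\Omega^*$.

Suppose that $\|X_n\|_F\le1$ and $X_n\to0$ weakly, possibly along a subsequence. The correction in Proposition 2(ii) then sends $X_n$ to a vector of norm $o(1)$. Split a polynomial $Q$ of degree at most $d$ according to the lengths $(m,m')$. By Cauchy–Schwarz,
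$$\limsup\|Q_nX_n\|_F\le(d+1)^3\|Q\|_2\le(d+1)^3\|\pi_0(Q)\|.$$
Apply this to $(Q^*Q)^p$. By Jensen's inequality,
$$\limsup\|Q_nX_n\|_F^{2p}\le\limsup\langle X_n,(Q_n^TQ_n)^pX_n\rangle\le(2pd+1)^3\|\pi_0(Q)\|^{2p}.$$
Letting $p\to\infty$ gives $\limsup\|Q_nX_n\|_F\le\|\pi_0(Q)\|$. By polynomial approximation, for every continuous $h$,
$$\limsup\|h(M_n)X_n\|_F\le\max_\Sigma|h|.\tag{8}$$

For (b), pass to a subsequence along which the eigenvectors $X_n$ have a weak limit $\xi$. Then $(T+t\Omega\Omega^*)\xi=\lambda\xi$. Choose $Y_n\to\xi$ strongly, and put $D_n=X_n-Y_n$. This sequence tends weakly to zero, so $\langle u,D_n\rangle\to0$ and $\|(M_n-\lambda)D_n\|_F\to0$.

Choose a continuous $h$ with $h(\lambda)=1$ and $h=0$ on $\Sigma$. Then $\|h(M_n)D_n-D_n\|_F\to0$, while (8) gives $\|h(M_n)D_n\|_F\to0$. Hence $X_n\to\xi$ strongly, and $\|\xi\|=1$.

For (c), the lower bound $\max\Sigma$ follows from (a) and interlacing. The lower bound $\lambda_j(T+t\Omega\Omega^*)$ follows from the max–min formula with strongly convergent test vectors.

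Conversely, suppose that the $j$th eigenvalue tends to $\lambda>\max\Sigma$ along a subsequence. By (b), the first $j$ eigenvectors have subsequential strong limits. These are orthonormal eigenvectors of $T+t\Omega\Omega^*$ with eigenvalues at least $\lambda$. Thus $\lambda\le\lambda_j(T+t\Omega\Omega^*)$. ∎

## E Proof of Theorem 2

### E.1 Below the threshold

By (2) and Cauchy–Schwarz, a polynomial of degree at most $d$ satisfies
$$|\varphi_\theta(Q)|\le\Big(\sum_{m=0}^d\Lambda^m\Big)^{1/2}\|Q\|_2.\tag{9}$$
Suppose that $\Lambda\le1$, and take $S$ with $\|\pi_\theta(S)\Omega\|=1$. Jensen's inequality and (9) give
$$\|\pi_\theta(QS)\Omega\|^{2p}\le\varphi_\theta\big(S^*(Q^*Q)^pS\big)\le C_{Q,S}\sqrt p\,\|\pi_0(Q)\|^{2p}.$$
Letting $p\to\infty$ shows that $\|\pi_\theta(Q)\|\le\|\pi_0(Q)\|$ for all $Q$. Consequently $\operatorname{spec}T\subset\Sigma$, and Theorem 1(b) excludes limit points of eigenvalues outside $\Sigma$.

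If $\Lambda<1$, then (9) and approximation give
$$\Big(\int h\,d\nu\Big)^2\le(1-\Lambda)^{-1}\int h^2\,d\nu_0$$
for continuous $h$. Letting $h$ decrease to the indicator of $\{\lambda\}$ yields $\nu(\{\lambda\})^2\le\nu_0(\{\lambda\})/(1-\Lambda)$. By Theorem 1(a), $\limsup\langle X_n,u\rangle^2\le\nu(\{\lambda\})$. This proves (a).

### E.2 Rounding

**Lemma 2.** *Suppose that $\mu>0$. Almost surely, along any subsequence on which $X_n$ converges strongly to some $\xi$ with $c=\langle\xi,\Omega\rangle\ne0$, steps 2 and 3 of Algorithm 1 eventually output $\Pi$.*

*Proof.* Take $\varepsilon<|c|/4$, and choose $S$ with $\|\xi-\pi_\theta(S)\Omega\|<\varepsilon$. For large $n$,
$$\sqrt NX_n=S_n\Pi+E,\qquad\|E\|_F^2\le\varepsilon^2N.$$
At most $b=16\varepsilon^2N/c^2$ entries of $E$ exceed $|c|/4$ in absolute value. Also $|\varphi_\theta(S)-c|<\varepsilon$.

By Proposition 2(i), the set of entries where $|\sqrt NX_n|>|c|/2$ differs from the support of $\Pi$ in at most $b$ places. That set contains, or is contained in, the support of $Z$, and their sizes differ by at most $b$. Thus $Z$ and $\Pi$ differ in at most $2b$ places. As $\varepsilon$ is arbitrary, they differ in $o(n)$ places. Since $\bar k$ is bounded, all entries of $K_n(Z-\Pi)$ are $o(1)$.

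Finally,
$$(K_n\Pi)_{ia}=\frac1n\sum_{j\le N,\ j\ne i,a}\bar k(q_{ij},q'_{aj})$$
is a sum of independent bounded terms. By Hoeffding's inequality and Borel–Cantelli, it equals $\mu\Pi_{ia}+o(1)$ uniformly. The $N$ largest entries of $K_nZ$ therefore form the support of $\Pi$. ∎

### E.3 Above the threshold

For $\bar k=\sum_{r\le D}\kappa_rf_rg_r$ as in Section 5, define the isometry
$$V\xi=s^{-1}\sum_r\kappa_r\,f_r\otimes\xi\otimes g_r.$$
The vectors $v_i=V^i\Omega$ are orthonormal. They lie in $\mathcal H_\theta$, since by (1) and induction on length this space contains every tensor consisting of $f$'s followed by $g$'s.

**Lemma 3.** *On the Fock space, for every $\theta\in[0,1]$,*
$$\Big\|K^{(m)}(x,y)-\sum_{i+i'<m}\mu^{m-i-i'}s^{i+i'}v_iv_{i'}^*\Big\|\le(m+1)^3s^m,\tag{10}$$
$$\big\|K^{(1)}(x,y)-s(V+V^*)-\mu\Omega\Omega^*\big\|\le2\kappa.\tag{11}$$

*Proof.* Apply (1) to $W_w(y)$ and then to $W_w(x)$. The first removes factors from the right of the input and appends $g$'s. The second removes factors from the left and prepends $f$'s. We separate two kinds of terms.

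*No appended factor is removed.* Fix the numbers $i,j\in\{0,\dots,m\}$ of prepended and appended factors. The maps that attach words of fixed lengths on the two sides are isometries with orthogonal ranges. The sum over $w$ therefore has norm at most the operator norm of its coefficient matrix, whose Frobenius norm is $s^m$. There are $(m+1)^2$ such terms. For $m=1$ they are $sV$, $sV^*$, and two terms with coefficient matrix $\operatorname{diag}(\kappa_r)$, each of norm at most $\kappa$.

*The input is exhausted and $h\ge1$ appended factors are removed.* Suppose that the output has $i$ factors $f$ and $j$ factors $g$. Then $f_{w_{i+t}}$ is paired with $g_{w_{j+t}}$ for $1\le t\le h$, contributing $\theta\Gamma_{w_{i+t}w_{j+t}}$. The term acts between two orthonormal families. Its coefficient matrix is a contraction of $m$ copies of $\operatorname{diag}(\kappa_r)$, one for each position in $w$.

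If $i\ne j$, every contraction joins different copies, so Lemma 1 bounds the norm by $s^m$. There are at most $m^3$ such terms, and none when $m=1$.

If $i=j$, each contracted position contributes $\theta\sum_r\kappa_r\Gamma_{rr}=\mu$. The term is then $\mu^hs^{i+i'}v_iv_{i'}^*$, where $i'=m-i-h$. Summing proves both bounds. ∎

Suppose that $\Lambda>1$. Choose orthonormal systems with $\theta\|\Gamma\|_F>1$, and put $\bar k=\sum\Gamma_{rr'}f_rg_{r'}$. Then $\mu=\theta\|\Gamma\|_F^2>\|\Gamma\|_F=s$.

Now take any finite-rank kernel with $\mu>s>0$, and let $v=\sum_{i\ge0}(s/\mu)^iv_i$. Apply (10) at $\theta$ and at $0$, where the sum in (10) vanishes. As $m\to\infty$,
$$\mu^{-m}\pi_\theta(K^{(m)})\to vv^*,\qquad\mu^{-m}\pi_0(K^{(m)})\to0$$
in norm. For large $m$, the leading eigenvalue of $\pi_\theta(K^{(m)})$ is therefore simple, isolated and above the bulk. Its unit eigenvector $\xi_m$ satisfies
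$$\langle\xi_m,\Omega\rangle^2\to\|v\|^{-2}=1-s^2/\mu^2>0.$$
Theorem 1 transfers the eigenvalue, its gap, and its eigenvector up to sign to $K_n^{(m)}$. Lemma 2 gives exact recovery. ∎

## F Proof of Theorem 3

First take a kernel of finite rank. The closed span of the $v_i$ reduces $s(V+V^*)+t\Omega\Omega^*$. On that span, this operator is the Jacobi matrix with off-diagonal entries $s$ and diagonal $(t,0,0,\dots)$. Its essential spectrum is $[-2s,2s]$. Solving the three-term recurrence shows that it has an eigenvalue above $2s$ exactly when $t>s$. That eigenvalue is $t+s^2/t$, with eigenvector $\sum_i(s/t)^iv_i$. On the orthogonal complement, the norm is at most $2s$.

Hence (11) gives, for all real $t$,
$$|\lambda_1(T+t\Omega\Omega^*)-\beta(\mu+t)|\le2\kappa,\qquad|\max\Sigma-2s|\le2\kappa.\tag{12}$$
For a general kernel, use the truncations of Appendix B. The operators $T,T_0$ converge in norm, and $\mu,s,\kappa$ converge by dominated convergence. So (12) still holds. Taking $t=-\mu$ gives
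$$T\preceq(2s+2\kappa)I+\mu\Omega\Omega^*.\tag{13}$$

**(a)** The eigenvalue bounds follow from (12), (13) and Theorem 1(c). Since $\beta'$ is $(2/s)$-Lipschitz,
$$t\langle X_n,u\rangle^2\le\lambda_1(K_n+tuu^T)-\lambda_1(K_n)\le t\beta'(\mu)+t^2/s+4\kappa+o(1).$$
Taking $t=\pm2\sqrt{\kappa s}$ gives the overlap bound.

**(b)** We have $\lambda_1(T)\ge\langle\Omega,T\Omega\rangle=\mu$. The hypothesis and (12) therefore give $\lambda_1(T)>2s+2\kappa\ge\max\Sigma$. By Theorem 1, every subsequence of $X_n$ has a further subsequence converging strongly to an eigenvector $\xi$ for $\lambda_1(T)$. By (13), $\mu\langle\xi,\Omega\rangle^2>0$. Lemma 2 applies.

**(c)** Let $\lambda=\max\Sigma$. It is positive, because $\nu_0$ has mean zero and variance $s^2$. By Theorem 2(a), it suffices to show that $\nu_0(\{\lambda\})=0$.

Delete nodes from both graphs to leave an instance of the same model with $n'=\lceil(1-\varepsilon)n\rceil$ nodes. The corresponding principal submatrix of $K_n$ has the law of $(n'/n)K_{n'}$. By Theorem 1(a), it has $o(n^2)$ eigenvalues above $(1-\varepsilon/2)\lambda$. By interlacing, $K_n$ has at most $(2\varepsilon+o(1))n^2$ such eigenvalues. Thus $\nu_0(\{\lambda\})\le2\varepsilon$ for every $\varepsilon>0$. ∎

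## G Proofs of the corollaries

**Corollary 1.** The squared correlation of $q$ and $q'$ is $\rho^2=(1+\sigma^2)^{-1}$. Mehler's formula gives $\chi^2=\sum_{l\ge1}\rho^{2l}=\sigma^{-2}$, and Theorem 2 gives the first two claims.

For the stated kernel, $\theta=1$ and $\sigma\le0.09$, Gaussian integration gives
$$\mu=\mathbb E_Pk-\mathbb E_{P_0}k\ge1.81^{-1/2}-201^{-1/2}>0.67,\qquad s^2\le\mathbb E_{P_0}k^2\le401^{-1/2}.$$
Averaging $k$ over either variable gives at most $101^{-1/2}$. Centering does not increase the operator norm, so the Schur test gives $\kappa<0.1$. Thus $2s+2\kappa<0.65<\mu$, and Theorem 3(b) applies. ∎

**Corollary 2.** Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Then
$$\chi^2+1=\int_{\mathbb R}\frac{\int_0^1\phi_\sigma(y-x)^2\,dx}{\int_0^1\phi_\sigma(y-x)\,dx}\,dy.$$
The integrand is at most $\max_{x\in[0,1]}\phi_\sigma(y-x)$, so $y\notin[0,1]$ contributes at most one. For $y\in(0,1)$, the integrand multiplied by $\sigma$ is bounded and tends to $1/(2\sqrt\pi)$ as $\sigma\to0$. Hence $\chi^2\sim1/(2\sqrt\pi\,\sigma)$, and Theorem 2(a) gives the negative claim.

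Both marginal densities are at most one, so averaging $k$ over either variable gives at most $\sqrt{2\pi}\,\sigma$. It follows that $\bar k=k+O(\sigma)$ uniformly, and
$$\kappa\le\sqrt{2\pi}\,\sigma,\qquad\mu=\theta\,(2^{-1/2}+O(\sigma)),\qquad s^2\sim\sqrt\pi\,\sigma.$$
If $\theta^2\ge(1+\varepsilon)2\sqrt\pi\,\sigma$, then $\mu/s$ exceeds one by a fixed margin for small $\sigma$. Therefore
$$\beta(\mu)-2s=(\mu-s)^2/\mu\ge c_\varepsilon\sqrt\sigma>4\kappa,$$
and Theorem 3(b) applies. ∎
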